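\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proofclaim}{\noindent{\em Proof of the claim.}}{\hfill$\diamond$\par\medskip}

\begin{document}

\title{When One Agent Breaks Down on a Tree:\\ A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \textsc{Multiagent Path Finding} (MAPF), agents have to cross a graph from their sources to their targets without colliding. Suppose that a feasible schedule is given and one agent malfunctions for one turn. Fioravantes, Knop, Melissinos and Opler proved that it is NP-hard to decide whether further delays can restore feasibility without increasing the makespan, even on planar graphs of maximum degree~$10$. Their proof is a long gadget reduction from \textsc{3-SAT}.

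We give a short reduction from \textsc{Bin Packing}, which proves the theorem even on trees of maximum degree~$3$. It uses one agent per item and two more agents, and its analysis takes place on a single vertex. We also give brief proofs of the makespan guarantees for the two protocols that the same authors analyze, with the convention that an agent may enter a vertex as its occupant leaves.
\end{abstract}

\section{Introduction}

The \textsc{Multiagent Path Finding} (MAPF) problem asks for a collision-free schedule that brings every agent to its target. Such a schedule depends on exact timing, and it may fail if a single agent stops for a single turn. Stopping all the other agents for that turn removes the collisions, but it costs one more turn and needs global communication. Fioravantes, Knop, Melissinos and Opler~\cite{FKMO} studied both drawbacks. They showed that it is NP-hard to decide whether some choice of delays avoids the extra turn, and that local protocols suffice if one accepts an extra turn per malfunction.

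The hardness theorem is their main technical result, and its proof is by far the longest in their paper. For a formula with $n$ variables and $m$ clauses, it joins $2n+m$ copies of a grid-like gadget and synchronizes five kinds of agents with three further families of blocking agents. Our aim is to replace this construction by one that can be checked in a page.

\subsection{Our Results}

We prove that deciding whether delays can absorb one given malfunction, with no increase in makespan, is NP-hard on trees of maximum degree~$3$ (Theorem~\ref{thm:hard}). This contains Theorem~1 of~\cite{FKMO}. The idea is to encode the instance in time instead of in the graph. All agents need one central vertex, which is available only during certain windows. The malfunction pushes one agent out of its window and into the next. This evicts all the remaining agents, which must then be packed into the later windows. The only result we use is the strong NP-hardness of \textsc{Bin Packing}.

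We then treat the other two theorems of~\cite{FKMO}. The \textsc{Check Before Moving} protocol loses at most one turn after one malfunction (Theorem~\ref{thm:cbm}), and the \textsc{Check Counter Before Moving} protocol loses at most $k$ turns after $k$ malfunctions (Theorem~\ref{thm:ccbm}). In both protocols an agent may enter a vertex as its occupant leaves. These two proofs shorten and adapt known arguments, and the second replaces the nested inductions of~\cite{FKMO} by one monotone quantity.

\subsection{Related Work}

Several related problems are known to be hard: finding optimal schedules from scratch on trees (see Geft~\cite{Geft}), deciding whether agents on prescribed paths can all finish~\cite{AGHU}, and minimizing the total number of delays that make a colliding plan feasible~\cite{KGASL}. Tran Viet et al.~\cite[Proposition~1]{MARCO} encode flow-shop jobs as robots that hold critical sections for prescribed durations. These statements do not require the input to be one unit delay away from a feasible schedule of the desired makespan. We know of no proof of that case besides the one in~\cite{FKMO}.

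Cutting the time of one machine into bins by immovable unit jobs is a classical device, used by Garey and Johnson for \textsc{Sequencing Within Intervals}~\cite[Section~4.2]{GJ}. Blocking a vertex with an agent that has no time to spare is already done in~\cite{FKMO}. We combine these ideas and add two long windows, which provide a feasible initial schedule and let one malfunction destroy it.

Executing a schedule while preserving the order of the agents at each location was studied by \v{C}\'ap, Gregoire and Frazzoli~\cite{CGF} and by Ma, Kumar and Koenig~\cite{MKK}. Both papers rule out deadlocks by observing that a least advanced agent is never held back (see~\cite[Lemma~2]{CGF}). Both assume that no agent is scheduled to enter a location in the turn in which another leaves it. Our proof of Theorem~\ref{thm:ccbm} is their argument, extended to schedules without this margin.

\section{Preliminaries}

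We use the model of~\cite{FKMO}. An instance $\mathcal I=\langle G,A,s_0,t\rangle$ of MAPF consists of a graph $G=(V,E)$, a set $A$ of agents, and injective maps $s_0,t\colon A\to V$ giving the sources and the targets. A \emph{schedule} is a sequence $\sigma=s_0,s_1,\ldots$ of maps $A\to V$ such that $s_{i-1}(a)$ and $s_i(a)$ are always equal or adjacent. We say that $a$ is \emph{on} $s_i(a)$ \emph{in turn} $i$. The schedule has \emph{length} (or \emph{makespan}) $\ell$ if $s_i=t$ for all $i\ge\ell$; agents may arrive earlier. It is \emph{feasible} if every $s_i$ is injective and no two agents \emph{swap}, that is, cross one edge in opposite directions in the same turn. In particular, an agent may enter a vertex in the turn in which another agent leaves it.

A \emph{delay-$1$ operation}, or \emph{delay}, of an agent $a$ in turn $i\ge1$ replaces the positions of $a$ by
\[
s'_j(a)=s_j(a)\quad\text{for } j<i,\qquad s'_j(a)=s_{j-1}(a)\quad\text{for } j\ge i.
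\]
Thus a delay repeats one position. It never changes a route or shortens a stay on a vertex. Several delays are applied one after another, in chronological order. A \emph{malfunction-$1$ operation}, or \emph{malfunction}, is a delay imposed by an adversary.

Given a feasible schedule $\sigma$ of length $\ell$ and a malfunction, a \emph{repair} is a feasible schedule of length $\ell$ obtained from $\sigma$ by this malfunction followed by any number of delays. We write $[n]=\{1,\ldots,n\}$, and $[\alpha,\beta]$ for the interval of turns $\alpha,\ldots,\beta$.

\section{No Communication}

In this section a central planner chooses all the delays. The whole mechanism of our reduction can be seen in a small example.

\begin{example}[Example of an eviction]\label{ex}
In Figure~\ref{fig}, a guard occupies the vertex $x_0$, stepping aside for four windows of $9$, $9$, $3$ and $3$ turns. It makes its last move in the last turn, so it cannot be delayed. The agent $a_4$ spends the whole first window on $x_0$. The agents $a_1,a_2,a_3$ spend $1$, $2$ and $3$ turns there during the second window.

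If $a_4$ malfunctions in turn $1$, then it fits only in the second window, and fills it. The other three agents must now share the two short windows. They can do so, since $1+2=3$. Had each of them needed $2$ turns, there would be no repair.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.15cm,y=0.9cm,inner sep=0.7mm]
\draw (-4,0)--(4,0);
\foreach \j in {-4,...,4}{
  \draw (\j,0)--(\j,1);
  \node[draw,circle,fill=white,label=below:{$x_{\j}$}] at (\j,0) {};
  \node[draw,circle,fill=white,label=above:{$y_{\j}$}] at (\j,1) {};
}
\node[draw,circle,fill=gray] at (0,0) {};
\end{tikzpicture}

\bigskip

\begin{tikzpicture}[x=0.34cm,y=0.55cm]
\foreach \h in {0,1.5}{
  \draw (0,\h) rectangle (36,\h+1);
  \foreach \p/\q in {0/5,14/15,24/25,28/29,32/36}
    \draw[fill=gray] (\p,\h) rectangle (\q,\h+1);
}
\foreach \p/\q/\n in {5/14/4,15/16/1,16/18/2,18/21/3}
  \draw[fill=blue!15] (\p,1.5) rectangle (\q,2.5) node[midway] {\small $\n$};
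\foreach \p/\q/\n in {15/24/4,25/26/1,26/28/2,29/32/3}
  \draw[fill=blue!15] (\p,0) rectangle (\q,1) node[midway] {\small $\n$};
\node at (-1.3,2) {$\sigma$};
\node at (-1.3,0.5) {$\sigma'$};
\node at (9.5,3.1) {$U_1$};
\node at (19.5,3.1) {$U_2$};
\node at (26.5,3.1) {$W_1$};
\node at (30.5,3.1) {$W_2$};
\end{tikzpicture}
\caption{The instance for items of sizes $1,2,3$ and two bins of capacity $3$. Top: the tree $G$. Bottom: the occupant of $x_0$ over time, in the schedule $\sigma$ and in a repair $\sigma'$. Gray stands for the guard and the label $i$ for the agent $a_i$.}\label{fig}
\end{figure}

\begin{theorem}\label{thm:hard}
Given an instance $\mathcal I=\langle G,A,s_0,t\rangle$ of MAPF, a feasible schedule $\sigma$ of length $\ell$ and one malfunction-$1$ operation, it is NP-hard to decide whether further delay-$1$ operations can produce a feasible schedule of length $\ell$. This remains true when $G$ is a tree of maximum degree $3$ and the malfunction occurs in turn $1$.
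\end{theorem}

\begin{proof}
In \textsc{Bin Packing} we are given positive integers $p_1,\ldots,p_n$, $B$ and $m$. The question is whether $[n]$ can be split into $m$ possibly empty sets, called bins, so that the sizes $p_i$ in each bin sum to at most $B$. This is NP-hard even when all numbers are written in unary~\cite[Problem SR1]{GJ}. Put $N=n+1$ and $p_N=B+p_1+\cdots+p_n$.

\paragraph{The construction of the graph $G$.}
Take a path $x_{-N},\ldots,x_0,\ldots,x_N$ and attach a leaf $y_j$ to each $x_j$. This is a tree of maximum degree $3$.

\paragraph{Definition of $A$, $s_0$ and $t$.}
For each $i\in[N]$ there is an agent $a_i$ with source $y_{-i}$ and target $y_i$. There is also a \emph{guard} with source $x_0$ and target $y_0$. The agent $a_N$ malfunctions in turn $1$.

\paragraph{Definition of $\sigma$.}
Starting with turn $N+1$, lay out intervals of turns $U_1,U_2,W_1,\ldots,W_m$, called \emph{windows}, in this order and with one turn between consecutive windows. The windows $U_1$ and $U_2$ have $p_N$ turns each, and every $W_j$ has $B$ turns. Let $T$ be the last turn of $W_m$, and let $\ell=T+N+1$. Before turn $\ell$, the guard is on $y_0$ during the windows and on $x_0$ otherwise. In turn $\ell$ it moves from $x_0$ to $y_0$.

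A \emph{slot} for $a_i$ is an interval $[\alpha,\beta]$ of $p_i$ turns inside a window. To \emph{use} this slot, $a_i$ waits on its source through turn $\alpha-i-1\ge0$ and then walks to $x_0$ without stopping. It stays on $x_0$ during $[\alpha,\beta]$, and then walks without stopping to its target, which it reaches in turn $\beta+i+1\le\ell$.

\begin{claim}\label{cl}
If $a_1,\ldots,a_N$ use pairwise disjoint slots and the guard moves as above, then the schedule is feasible and has length $\ell$.
\end{claim}

\begin{proofclaim}
There is no collision on $x_0$, as the slots are disjoint and lie in windows. For $j\ge1$, an agent with slot $[\alpha,\beta]$ can be on $x_{-j}$ only in turn $\alpha-j$, and on $x_j$ only in turn $\beta+j$. Disjoint slots have different first turns and different last turns, so there is no collision on these vertices either. Each leaf and its edge are used by only one agent. The edges of the path are crossed only from left to right, so there is no swap.
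\end{proofclaim}

In $\sigma$, the agent $a_N$ uses the slot $U_1$, and $a_1,\ldots,a_n$ use consecutive slots at the start of $U_2$. They fit because $p_1+\cdots+p_n\le p_N$. By Claim~\ref{cl}, $\sigma$ is feasible and has length $\ell$. Since the numbers are unary, the construction takes polynomial time.

\paragraph{The reduction.}
Suppose that a packing exists. Give $a_N$ the slot $U_2$, and give the agents of the $j$th bin disjoint slots in $W_j$. By Claim~\ref{cl}, this is a feasible schedule of length $\ell$. The slot of each $a_i$ has moved later by some $\delta_i\ge1$ turns, so the schedule arises from $\sigma$ by delaying $a_i$ in the turns $1,\ldots,\delta_i$. The first delay of $a_N$ is the malfunction. Hence this is a repair.

Conversely, consider a repair. The guard is not delayed before it finishes, because it moves in turn $\ell$. So it still occupies $x_0$ in every turn before $\ell$ that lies outside the windows. Delays only repeat positions, so the turns that $a_i$ spends on $x_0$ form an interval $J_i$ of at least $p_i$ turns, which starts no earlier than the slot of $a_i$ in $\sigma$. These intervals are pairwise disjoint, end before turn $\ell$ and avoid the guard. In particular, each lies inside one window.

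Because of the malfunction, $J_N$ starts after the first turn of $U_1$, so it does not fit in $U_1$. It does not fit in any $W_j$, since $p_N>B$. Therefore $J_N=U_2$. For $i\in[n]$, the interval $J_i$ starts no earlier than $U_2$ and is disjoint from $J_N$, so it lies in some $W_j$. Put $i$ in the $j$th bin. As $W_j$ has $B$ turns, this is a packing.
\end{proof}

The schedule $\sigma$ contains planned waits, as the model allows. The next remark is not needed for Theorem~\ref{thm:hard}. It shows that the hardness does not depend on them.

\begin{remark}\label{rem}
Theorem~\ref{thm:hard} also holds when $\sigma$ has optimal makespan and no agent waits in $\sigma$ before reaching its target. Replace each $p_i$, $i\in[n]$, by $2np_i+1$ and $B$ by $2nB+n$, which preserves the packings. With these values, put $p_N=B+p_1+\cdots+p_n+1$. Now all sizes are odd. We make three changes.
\begin{itemize}
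\item Replace the guard by $m+1$ new agents of size $1$, whose slots are the turns between the windows. In the definitions of $G$, of the start of $U_1$ and of $\ell$, use $N+m+1$ in place of $N$, so that the new agents have their own sources and targets.
\item During its slot, each agent alternates between $x_0$ and $x_1$, beginning and ending on $x_0$.
\item Subdivide the edges at the sources so that every agent reaches $x_0$ on time without waiting. Subdivide the edges at the targets so that the new agents finish exactly in turn $\ell$, and the other targets are at distance $\ell-T$ from $x_0$.
\end{itemize}
An agent with slot $[\alpha,\beta]$ uses $x_0$ only during $[\alpha,\beta]$, and uses $x_1$ and the edge $x_0x_1$ only during $[\alpha+1,\beta+1]$. So disjoint slots still give a feasible schedule, and a packing still gives a repair. The new agents start at distance $\ell$ from their targets, so $\sigma$ is optimal and they cannot be delayed.

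In a repair, give each agent the interval from its first to its last turn on $x_0$. These intervals end by turn $T$. They are also disjoint: otherwise some agent reaches $x_0$ while another is on $x_1$ and has yet to return to $x_0$, and neither can ever move without a collision or a swap. Thus the intervals of $a_1,\ldots,a_N$ lie in windows, and the last paragraph of the proof applies unchanged.
\end{remark}

\section{Communication Protocols}

We now let the agents choose their own delays. As in~\cite{FKMO}, all the delays of a turn, malfunctions included, are settled before anyone moves. We state each protocol precisely before proving its guarantee.

\subsection{Check Before Moving}

\paragraph{The CBM protocol.}
An agent is \emph{on-time} until its first delay and \emph{delayed} from then on. At the start of a turn, a malfunctioning agent performs its delay. Then every agent \emph{claims} the vertex that its current schedule prescribes for this turn. As long as two agents claim the same vertex, one of them yields: it performs a delay and claims its present vertex instead. An on-time agent yields to a delayed one, and other ties are broken arbitrarily. Finally, all agents go to the vertices they claim.

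The idea of the following proof, that the delayed agents run $\sigma$ one turn late, comes from~\cite{FKMO}.

\begin{theorem}\label{thm:cbm}
Let $\sigma$ be a feasible schedule of length $\ell$. If one malfunction-$1$ operation occurs and all agents follow CBM, then the resulting schedule includes the malfunction, is feasible and has length $\ell+1$.
\end{theorem}

\begin{proof}
We maintain that, in turn $i$, each on-time agent $a$ claims $s_i(a)$ and each delayed agent $a$ has been delayed exactly once, and so claims $s_{i-1}(a)$. Since $s_i$ and $s_{i-1}$ are injective, every conflict is between an on-time agent and a delayed one. The on-time agent yields, which preserves the invariant and lowers the number of on-time agents. So the conflicts run out, and the final claims are distinct.

An agent that moves in turn $i$ does not change its state in that turn. A swap of two agents in the same state would be a swap in $\sigma$. If $a$ is delayed and $b$ is on-time, then $a$ enters $s_{i-1}(a)$ while $b$ leaves the different vertex $s_{i-1}(b)$, so they do not swap. Finally, $s_{i-1}=s_i=t$ for all $i\ge\ell+1$.
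\end{proof}

\section{Check Counter Before Moving}

\paragraph{The CCBM protocol.}
A \emph{visit} to a vertex $u$ is a maximal interval of turns that one agent spends on $u$ according to $\sigma$. The visits to $u$ are disjoint. We number them chronologically from $1$, and every agent knows the numbers of its own visits. During the execution, a counter $c_u$ records the number of arrivals at $u$ so far, where an initial occupant counts as one arrival. In each turn, an agent performs a delay if
\begin{enumerate}
\item it malfunctions, or
\item its next step begins the $r$th visit to a vertex $u$, and $c_u\ne r-1$, or
\item its next step is a move to a vertex whose occupant stays, because of a planned wait or a delay.
\end{enumerate}
Rule~3 is applied repeatedly until it stops no further agent. Every remaining agent then takes its next step of $\sigma$, which is a move or a planned wait.

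The description in~\cite{FKMO} asks for the next vertex to be free, and the proof there counts it as free when its occupant is leaving, also around a cycle. Rule~3 expresses this reading. If the vertex had to be empty beforehand, the guarantee would be false, since three agents scheduled to rotate on a triangle would never move.

\begin{theorem}\label{thm:ccbm}
Let $\sigma$ be a feasible schedule of length $\ell$. Suppose that malfunctions occur in at most $k$ turns, as is the case for $k$ malfunction-$1$ operations. If all agents follow CCBM, then the resulting schedule includes the malfunctions, is feasible and has length $\ell+k$.
\end{theorem}

\begin{proof}
The \emph{progress} $\pi(a)$ of an agent $a$ is the number of steps of $\sigma$ that it has taken, so $a$ is on $s_{\pi(a)}(a)$. By Rule~2, only the owner of visit number $c_u+1$ can enter $u$. By Rule~3, it does so only if $u$ is empty or being vacated. Hence the visits to each vertex happen in their planned order, and no two agents share a vertex. It follows that
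\begin{itemize}
\item[$(*)$] if the next step of $a$ is a move to a vertex occupied by $b$, then the current visit of $b$ ends in $\sigma$ no later than turn $\pi(a)$; in particular $\pi(b)\le\pi(a)$.
\end{itemize}
Indeed, the visit of $b$ precedes that of $a$, which starts in turn $\pi(a)+1$ of $\sigma$. By $(*)$, two swapping agents would have equal progress and so would swap in $\sigma$. Thus the schedule is feasible.

Consider a turn without a malfunction. Let $p$ be the minimum progress at its start, and let $M$ be the set of agents with progress $p$. Suppose that the next step of $a\in M$ begins the $r$th visit to $u$. The earlier visits to $u$ start by turn $p$ of $\sigma$, so they have all begun, and $c_u=r-1$. If $u$ has an occupant, then by $(*)$ it belongs to $M$ and its next step is a move. So an agent of $M$ can be stopped only through Rule~3, by an agent of $M$ that was stopped before it. Hence no agent of $M$ is stopped, and the minimum progress increases.

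Progress never decreases, and at least $\ell$ of the first $\ell+k$ turns have no malfunction. From turn $\ell+k$ on, every agent therefore has progress at least $\ell$ and is on its target.
\end{proof}

\section{Conclusion}

Deciding whether delays can absorb one malfunction at no cost in makespan is NP-hard on trees of maximum degree $3$, and competition for a single vertex is enough to cause this. Our agents hold the center of the tree by waiting or, in Remark~\ref{rem}, by stepping back and forth. The agents in the construction of~\cite{FKMO} do neither before they reach their targets, although the theorem does not ask for this. Does the problem remain hard on trees when both are forbidden in $\sigma$? What is its complexity when $G$ is a path?

\end{document}
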